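\documentclass[conference,onecolumn,a4paper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ocal}{\mathcal{O}}

\begin{document}
\title{Lower Bounds for Multi-Access Coded Caching\\ with Exact and Near-Optimal Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study coded caching with $N$ files, $K$ users and a ring of $K$ caches of size $M$, in which every user reads $L$ consecutive caches. Two lower bounds on the optimal rate are proved, with no restriction on placement or delivery. The first is never weaker than the bound of Namboodiri and Rajan, and can exceed it by a factor approaching two. The second, together with a matching scheme, gives the last two segments of the optimal trade-off for all $N\ge2$ and $L\le K-2$. The two bounds determine the entire trade-off for $L=K-2$ and $N\ge K+3$. If $2\le K-L=o(K^{1/3})$ and $N>K-L$, the first bound is exact on all but a vanishing fraction of $[N/K,N/L]$. For $L\ge2$, $N\ge 3L/2$ and $M\ge N/\min(K,2L)$, it is at least $\max(2/3,\,0.933-1/L)$ times the optimal rate.
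\end{abstract}

\section{Introduction}
In coded caching, a server fills a set of caches before the demands are known, and later satisfies all the demands with one broadcast. Maddah-Ali and Niesen \cite{MaN} formulated the problem for users with dedicated caches and proved a cut-set lower bound on the broadcast rate. Stronger bounds followed in \cite{STC,WBW,YMA}, the last of which is within a factor of $2.00884$ of the optimum.

Hachem, Karamchandani and Diggavi \cite{HKD} introduced multi-access coded caching (MACC), where the caches lie on a ring and each user reads $L$ neighbouring ones. Schemes with uncoded placement were given in \cite{SPE,ReK,CWLZC,WCWL}, among others. Recently, Wan, Wei, Cheng and Caire \cite{WWCC} determined the optimal rate under uncoded placement, for $N\ge K$, within a factor of two, and exactly when $M\le N/K$.

Less is known when the placement is unrestricted. The general lower bound for this case is due to Namboodiri and Rajan \cite{NR}, who used it to solve $(K,L,N)=(3,2,3)$. The optimal rate is also known for $N\le K$ and $M\le (N-K+L)/K$ \cite{NaR}. For $M\ge N(K-1)/(KL)$, it is known when $L$ divides $K-1$ \cite{SPE} and when $L=K-2$ \cite{VRJ}.

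\subsection{Contributions}
All results below allow arbitrary, possibly non-linear, placement and delivery.
\begin{itemize}
\item We give a lower bound that is at least as large as that of \cite{NR} for all parameters (Section \ref{main}: Theorem \ref{nested}, Lemma \ref{better}).
\item We give a second bound, for $N\ge2$ and $L\le K-2$, that combines repeated demands with the overlap between neighbouring users (Section \ref{main}: Theorem \ref{repeat}).
\item We find the optimal rate exactly in three regimes: large memory ($N\ge2$, $L\le K-2$), small memory ($N$ large), and intermediate memory ($L$ close to $K$, $N>K-L$). The case $L=K-2$, $N\ge K+3$ is solved completely (Section \ref{main}: Theorem \ref{exact}, Corollary \ref{two}).
\item For $L\ge2$, $N\ge3L/2$ and $M\ge N/\min(K,2L)$, we show that the optimal rate exceeds the first bound by a factor of at most $\min(3/2,\,1.072+O(1/L))$. The factor tends to one as $LM/N\to1$, uniformly in $K$ and $L$ (Section \ref{main}: Theorem \ref{gap}).
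\end{itemize}

\subsection{Notations}
We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$, $Y_{[a:b]}=(Y_a,\dots,Y_b)$ and $(x)^+=\max(x,0)$. User and cache indices are read modulo $K$. For a subspace $A$, the space of linear functionals vanishing on $A$ is $A^\perp$. Throughout,
\[
\delta=1-\frac{LM}{N},\qquad g=\frac NM-L,\qquad p_i=\min(L+i-1,K),\qquad \varphi(x)=\sum_{i\ge0}(x-i)^+ .
\]

\section{System Model}
In the $(K,L,N)$ MACC network, $1\le L\le K$, a server holds independent uniform files $W=W_{[1:N]}$ of equal size. Sizes and entropies are measured in files. In the placement phase, cache $k\in[K]$ stores a function $Z_k$ of $W$ of size at most $M$, where $0\le M\le N/L$. User $k$ reads $U_k=Z_{[k:k+L-1]}$. In the delivery phase, a demand vector $\mathbf d\in[N]^K$ is announced, and the server broadcasts a function $X$ of $W$ of size at most $R$ such that
\begin{equation}\label{dec}
H(W_{d_k}\mid U_k,X)=0,\qquad k\in[K].
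\end{equation}
\begin{defn}
A pair $(M,R)$ is achievable if, for some file size, there is a placement for which \eqref{dec} can be met for every $\mathbf d$. The optimal trade-off $R^*(M)$ is the infimum of such $R$.
\end{defn}
The function $R^*$ is non-increasing, and it is convex by memory sharing.

\section{Preliminaries}
We collect the known results that are used later. The first also holds for conditional entropies.
\begin{lem}[Sliding-window inequality \cite{JML}]\label{window}
For random variables $Y_1,\dots,Y_K$ with cyclic indices, $\frac1p\sum_{k=1}^K H(Y_{[k:k+p-1]})$ is non-increasing in $p\in[K]$.
\end{lem}
The next lemma is the bound that we improve.
\begin{lem}[Theorem 2 in \cite{NR}]\label{old}
$R^*(M)\ge R_{\rm NR}(M)$, where
\[
R_{\rm NR}(M)=\max_{s\in[K],\ l\in[\lceil N/s\rceil]}\frac1l\Big\{N-\Big(1-\frac{p_s}K\Big)(N-ls)^+-(N-lK)^+-p_sM\Big\}.
\]
\end{lem}
\begin{lem}[Theorem 1 in \cite{WWCC}]\label{wan}
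For $t\in[0:\lfloor K/L\rfloor]$, the pair $\big(\frac{Nt}K,\frac{(K-tL)(K-tL+t)}{K(t+1)}\big)$ is achievable.
\end{lem}
This is stated in \cite{WWCC} for $N\ge K$. Each cache there stores a fraction $t/K$ of every file, so the case $N<K$ follows by adding all-zero files. Our schemes also need two combinatorial facts.
\begin{lem}[Rado \cite{Rado}]\label{rado}
If every $i$ members of a finite list of subspaces span a space of dimension at least $i$, for all $i$, then one vector can be chosen from each member so that the chosen vectors are independent.
\end{lem}
\begin{lem}[Perfect packing \cite{CCG}]\label{pack}
Let $j\le k$. A list containing equally many copies of each of $1,\dots,j$ can be split into groups of sum $k$ whenever its total is a multiple of $k$.
\end{lem}

\section{Main Results and Discussions}\label{main}
We first state the two lower bounds and compare the first with Lemma \ref{old}. We then describe how tight they are.

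\begin{thm}\label{nested}
Let $J=\min(K,N)$. For all real $\lambda_1\ge\dots\ge\lambda_J\ge\lambda_{J+1}=0$,
\begin{equation}\label{lb1}
R^*(M)\ge\sum_{i=1}^J\min\Big\{1,\frac{(N-i+1)\lambda_i-(N-i)\lambda_{i+1}}{p_i}\Big\}-\lambda_1M .
\end{equation}
In particular, if $s\in[K]$ and $p_1+\dots+p_s\le NL$, then
\begin{equation}\label{Rs}
R^*(M)\ge R_s(M)\triangleq s-\frac MN\sum_{i=1}^sp_i .
\end{equation}
\end{thm}
The proof is in Section \ref{pf1}. \hfill$\blacksquare$

Lemma \ref{old} reveals the caches in two stages, whereas Theorem \ref{nested} reveals them one at a time. This is the method of \cite{WBW} and \cite[Theorem 2]{YMA}, carried over to the ring by means of Lemma \ref{window}. For uncoded placement, a bound of the form \eqref{Rs} appears in \cite{WWCC}. The following example shows what repeated demands can add.

\begin{exmp}\label{ex}
Let $K=4$, $L=2$ and $N\ge2$. Let $Y_1$ consist of the $N-1$ broadcasts in which user $1$ asks for one of $W_2,\dots,W_N$ and the others ask for $W_1$. With $T=(W_1,Y_1)$,
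\[
N-1=H(Y_1\mid W_1)+H(Z_3\mid T)+H(Z_2\mid T,Z_3)+H(W\mid T,Z_2,Z_3).
\]
Section \ref{pf2} bounds these four terms using users $1,4,3$ and $2$, respectively. The outcome is
\begin{equation}\label{exb}
5R^*(M)+18M/N\ge8 .
\end{equation}
At $M=N/3$ this gives $2/5$, while Lemma \ref{old} gives $1/3$.

The bound \eqref{exb} is met at $M=2N/7$. Split each file into seven parts, $w_0$ and $w_{ij}$ for $1\le i<j\le4$. For every file, store
\[
Z_1:\ w_{23},\ w_0\oplus w_{24};\qquad Z_2:\ w_{34},\ w_0;\qquad Z_3:\ w_{14},\ w_0\oplus w_{13};\qquad Z_4:\ w_{12},\ w_0\oplus w_{13}\oplus w_{24}.
\]
User $k$ can compute every $w_{ij}$ with $k\notin\{i,j\}$. The four XORs of the delivery in \cite{MaN} give it the other $w_{ij}$ of its file, and either of its caches then yields $w_0$. The rate is $4/7$.
\end{exmp}

The general form of \eqref{exb} is as follows.
\begin{thm}\label{repeat}
For $N\ge2$ and every $m\in[L+2:K]$,
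\begin{equation}\label{lb2}
R^*(M)\ge\delta+\frac{m\delta-1}{\binom m2-\binom L2}.
\end{equation}
\end{thm}
The proof is in Section \ref{pf2}. \hfill$\blacksquare$

The use of repeated demands comes from \cite[Theorem 4]{YMA}. Applied to dedicated caches of size $LM$, that theorem yields \eqref{lb2} for $m=K$ with denominator $\binom K2$. The term $\binom L2$ accounts for the sharing of caches, and Theorem \ref{exact} shows that it cannot be increased.

\begin{lem}\label{better}
For all $K,L,N$ and $M$, some choice of $\lambda$ makes the right side of \eqref{lb1} at least $R_{\rm NR}(M)$. Moreover, $R_{\rm NR}(M)\le \frac MN\cdot\frac{(g+1)^2}4$ for $N/K\le M\le N/L$.
\end{lem}
The proof is in Appendix \ref{appA}. \hfill$\blacksquare$

\begin{thm}[Exact trade-off]\label{exact}\leavevmode
\begin{enumerate}
\item[(a)] Let $N\ge2$ and $L\le K-2$. If $0\le\delta\le (K-1)\big/\big(\binom K2+\binom L2\big)$, then
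\[
R^*(M)=\delta+\frac{(K\delta-1)^+}{\binom K2-\binom L2}.
\]
\item[(b)] If $NL\ge K^2-\binom{K-L+1}2$ and $M\le N/K$, then $R^*(M)=R_K(M)$.
\item[(c)] Let $s\in[2:K-L]$, $N>s$ and $\varepsilon=2s\sqrt{(K-L)/K}$. If $s-1+\varepsilon\le g\le s-\varepsilon$, then $R^*(M)=R_s(M)$.
\end{enumerate}
\end{thm}
\begin{cor}\label{two}
Let $L=K-2$ and $N\ge3$. On $[N/K,N/L]$, the graph of $R^*$ is the polygonal line through
\[
\Big(\frac NK,\frac3K\Big),\quad\Big(\frac{NL}{L^2+L+1},\frac K{L^2+L+1}\Big),\quad\Big(\frac{N(K-1)}{KL},\frac1K\Big),\quad\Big(\frac NL,0\Big).
\]
If $N\ge K+3$, adding the point $(0,K)$ gives the whole trade-off.
\end{cor}
Both are proved in Appendix \ref{appB}. \hfill$\blacksquare$

Part (b) shows that coded placement cannot improve the first segment of \cite{WWCC} when the library is large. Between $M=N/K$ and $M=N/L$, the parameter $g$ runs over $[0,K-L]$. For $N>K-L\ge2$, parts (a) and (c) show that Theorem \ref{nested} is exact outside a fraction $O(\sqrt{(K-L)^3/K})$ of this range. The last theorem allows $K$ to be arbitrarily large compared with $L$.

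\begin{thm}[Gap to optimality]\label{gap}
Let $L\ge2$, $N\ge3L/2$ and $N/\min(K,2L)\le M\le N/L$. Then
\[
\frac MN\varphi(g)\le R^*(M)\le\frac1\rho\cdot\frac MN\varphi(g),\qquad
\rho=\max\Big\{\frac23,\ 1-\delta,\ \frac{1+\sqrt{1-\delta^2}}2-\frac1L\Big\}.
\]
\end{thm}
The proof is in Appendix \ref{appC}. \hfill$\blacksquare$

The lower bound here is \eqref{Rs} with $s=\lceil g\rceil$. Since $\delta\le1/2$, we have $\rho\ge0.933-1/L$. Since $\varphi(g)\ge g(g+1)/2$, Lemma \ref{better} shows that this bound is at least $2g/(g+1)$ times $R_{\rm NR}$. For instance, take $(K,L,N)=(1000,100,200)$ and $M=1$. Lemma \ref{old} gives less than $12.8$, and Lemma \ref{wan} achieves about $42.1$. Theorem \ref{gap} places $R^*(1)$ between $25.25$ and $27.4$.

\section{Proof of Theorem \ref{nested} and Theorem \ref{repeat}}
Fix a scheme achieving $(M,R)$. Run it on $K\cdot N!$ independent parts of the files, once for each rotation of the ring and each permutation of the files. This preserves $M$ and $R$. As in \cite{YMA}, we may therefore assume that joint entropies of caches and files are invariant under these relabellings.

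\subsection{Proof of Theorem \ref{nested}}\label{pf1}
Let $X$ serve a demand with $d_i=i$ for $i\in[J]$. The caches $Z_{[1:p_i]}$ include those of user $i$, so
\[
H(X\mid Z_{[1:p_i]},W_{[1:i-1]})=H(W_i\mid Z_{[1:p_i]},W_{[1:i-1]})+H(X\mid Z_{[1:p_i]},W_{[1:i]}).
\]
The last term is at least the left side with $i+1$ in place of $i$. Iterating gives
\begin{equation}\label{chain}
R\ge\sum_{i=1}^JH(W_i\mid Z_{[1:p_i]},W_{[1:i-1]})=\sum_{i=1}^J\big(1-p_i(a_i-b_i)\big),
\end{equation}
where $a_i=H(Z_{[1:p_i]}\mid W_{[1:i-1]})/p_i$ and $b_i=H(Z_{[1:p_i]}\mid W_{[1:i]})/p_i$.

We have $a_1\le M$ and $b_i\le a_i$. Lemma \ref{window} and rotation invariance give $a_{i+1}\le b_i$. By symmetry and independence of the files,
\[
(N-i+1)p_i(a_i-b_i)=\sum_{j=i}^NI(W_j;Z_{[1:p_i]}\mid W_{[1:i-1]})\le I(W_{[i:N]};Z_{[1:p_i]}\mid W_{[1:i-1]})\le p_ia_i .
\]
Let $\theta_i\in[0,1]$ be the $i$th minimum in \eqref{lb1}. Then
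\begin{align*}
\theta_ip_i(a_i-b_i)&\le\big[(N-i+1)(\lambda_i-\lambda_{i+1})+\lambda_{i+1}\big](a_i-b_i)\\
&\le(\lambda_i-\lambda_{i+1})a_i+\lambda_{i+1}(a_i-b_i)\le\lambda_ia_i-\lambda_{i+1}a_{i+1},
\end{align*}
where $a_{J+1}=0$. The terms of \eqref{chain} are non-negative, so we may multiply the $i$th by $\theta_i$. The sum then telescopes to $R\ge\sum_i\theta_i-\lambda_1M$, which is \eqref{lb1}.

For \eqref{Rs}, the hypothesis implies $s\le J$. Let $\sigma_i=p_i+\dots+p_s$, with $\sigma_i=0$ for $i>s$, and take $\lambda_i=\sigma_i/(N-i+1)$ for $i\in[J]$. For $i<s$ we have $\sigma_{i+1}\le(N-i)L\le(N-i)p_i$, which gives $\lambda_i\ge\lambda_{i+1}$. With this choice, $\theta_i=1$ for $i\le s$ and $\theta_i=0$ otherwise. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{repeat}}\label{pf2}
Define the following quantities, which do not depend on $k$:
\[
\eta=H(W_1\mid U_k),\qquad \Delta=H(W\mid U_k,W_1),\qquad E=(N-1)(R-\eta).
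\]
Since $N\eta\ge H(W\mid U_k)\ge N-LM$, we have
\begin{equation}\label{eta}
\eta\ge\delta,\qquad\Delta\ge N\delta-\eta .
\end{equation}
Let $Y_j$ consist of the $N-1$ broadcasts in which user $j$ asks for one of $W_2,\dots,W_N$ and all other users ask for $W_1$. Then $(Y_j,U_j,W_1)$ determines $W$. If $X$ belongs to $Y_j$ and $k\ne j$, then $R\ge H(X\mid U_k)=\eta+H(X\mid U_k,W_1)$. Hence $H(Y_j\mid U_k,W_1)\le E$ for $k\neq j$. With $T_j=(W_1,Y_{[1:j]})$, it follows that
\begin{align}
H(W\mid T_j,U_k)&=\Delta-H(Y_{[1:j]}\mid U_k,W_1)\ge\Delta-jE,\qquad 0\le j<k\le K,\label{left}\\
H(W\mid W_1,U_k,U_{k+1})&\le H(Y_{k+1}\mid U_k,W_1)\le E.\label{pair}
\end{align}

Put $r=m-L-1$. For $j\in[r]$, inequality \eqref{left} gives
\[
H(Y_j\mid T_{j-1})\ge H(Y_j\mid T_{j-1},U_j)=H(W\mid T_{j-1},U_j)\ge\Delta-(j-1)E .
\]
For the remaining $L+1$ users, we reveal single caches instead of further broadcasts. Let $k\in[r+1:m-1]$. Then $Z_{[k+1:m-1]}$ is part of $U_{k+1}$, and $(Z_k,U_{k+1})$ consists of the same caches as $(U_k,U_{k+1})$. By \eqref{left} and \eqref{pair},
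\begin{align*}
H(Z_k\mid T_r,Z_{[k+1:m-1]})&\ge H(Z_k\mid T_r,U_{k+1})\\
&=H(W\mid T_r,U_{k+1})-H(W\mid T_r,U_k,U_{k+1})\ge\Delta-(r+1)E .
\end{align*}
Finally, $Z_{[r+1:m-1]}=U_{r+1}$, and $H(W\mid T_r,U_{r+1})\ge\Delta-rE$. The chain rule now gives
\begin{align*}
N-1&=\sum_{j=1}^rH(Y_j\mid T_{j-1})+\sum_{k=r+1}^{m-1}H(Z_k\mid T_r,Z_{[k+1:m-1]})+H(W\mid T_r,U_{r+1})\\
&\ge m\Delta-\Big[\tbinom r2+r(L+1)+L\Big]E=m\Delta-CE,
\end{align*}
where $C=\binom m2-\binom L2\ge2m-3\ge m$. Using \eqref{eta} and $C(N-1)\ge m$, we obtain
\[
N-1\ge mN\delta+\big(C(N-1)-m\big)\eta-C(N-1)R\ge(N-1)\big(m\delta+C\delta-CR\big).
\]
Dividing by $N-1$ proves \eqref{lb2}. \hfill$\blacksquare$

\section{Conclusion}
We strengthened the lower bound of \cite{NR} and identified regimes in which the new bounds equal, or nearly equal, the optimal rate of unrestricted schemes. The exact trade-off outside these regimes is not settled here. The scheme behind Theorem \ref{gap} needs very large files, and we do not know whether its rate is attainable with moderate subpacketization.

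\appendices
\section{Proof of Lemma \ref{better}}\label{appA}
Fix $(s,l)$ attaining $R_{\rm NR}$. Put $p=p_s$ and $y=\min(N/l,K)\le J$. Since $N-(N-lK)^+=ly$ and $N/l\ge y$,
\begin{equation}\label{psi}
R_{\rm NR}(M)\le y-\Big(1-\frac pK\Big)(y-s)^+-\frac{pyM}N .
\end{equation}
Take $\lambda_i=p(y-i+1)^+/(N-i+1)$ for $i\in[J]$, which is non-increasing because $y\le N$. The $i$th numerator in \eqref{lb1} equals $p\tau_i$, where $\tau_i=(y-i+1)^+-(y-i)^+\in[0,1]$. So the $i$th minimum is at least $\tau_i$ for $i\le s$, and at least $p\tau_i/K$ for $i>s$. As $\sum_i\tau_i=y$ and $\sum_{i>s}\tau_i=(y-s)^+$, the right side of \eqref{lb1} is at least that of \eqref{psi}.

If $M\ge N/K$, the right side of \eqref{psi} is at most $(1-pM/N)\min(y,s)$. This is positive only if $p=L+s-1<K$, and it is then at most $\frac MN s(g+1-s)\le\frac MN(g+1)^2/4$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{exact} and Corollary \ref{two}}\label{appB}
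From now on, $\F$ is a sufficiently large finite field of characteristic two. All our schemes are linear. To prove decodability, it is therefore enough to show that the requested file is zero whenever the user's cache contents and the broadcast are zero.

The following lemma lets us prescribe what the users know, and find the caches afterwards. Files are treated as sequences of blocks in $\F^f$, and delivery is done block by block.

\begin{lem}\label{real}
Let $A_1,\dots,A_K\subseteq\F^f$ be subspaces with $\dim(A_k+\dots+A_{k+i-1})=e+(i-1)b$ for all $k$ and all $i\in[L+1]$. Then there is a placement with $\delta=e/f$ from which user $k$ learns every block modulo $A_k$.
\end{lem}
\begin{proof}
By grouping $L$ blocks into one, assume that $v=(f-e)/L$ is an integer. The case $i=L+1$ gives $v\ge b$. Let $P_x=(A_{x-L+1}+\dots+A_x)^\perp$, which has dimension $Lv-(L-1)b$. Cache $x$ will store $v$ functionals from $P_x$, applied to every block. Thus $M/N=v/f$ and $\delta=e/f$.

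Fix $k$. The spaces $P_k,\dots,P_{k+L-1}$ lie in $A_k^\perp$, which has dimension $Lv$. For $k\le x'<x\le k+L-1$, the space $P_{x'}$ annihilates $A_{x-L}$. So $P_x$ meets the sum of the earlier spaces inside $(A_{x-L}+\dots+A_x)^\perp$, which has codimension $b$ in $P_x$. Any $i\ge1$ of the $L$ spaces therefore span a space of dimension at least $Lv-(L-i)b\ge iv$.

By Lemma \ref{rado}, with each space listed $v$ times, the functionals can be chosen to form a basis of $A_k^\perp$. Hence the corresponding determinant is a non-zero polynomial in their coordinates. Over a large field, one choice makes all $K$ determinants non-zero.
\end{proof}

\subsection{Part (a)}
The converse is \eqref{Rs} with $s=1$ and \eqref{lb2} with $m=K$. Put $D=\binom K2+\binom L2$. By convexity, it suffices to achieve
\[
(\delta,R)=(0,0),\qquad(1/K,1/K),\qquad\big((K-1)/D,\,K/D\big).
\]
For the first point, use Lemma \ref{real} with $A_k=0$. For the second, let $A_k$ be the $k$th coordinate axis of $\F^K$, and send the sum over $k$ of the $k$th coordinate of $W_{d_k}$.

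For the third, write $\F^D=\F^{\binom K2}\oplus\F^{\binom L2}$. The first summand has a basis $\mathbf u_{\{j,k\}}$ indexed by pairs of users. Choose $\mathbf h_{\{j,k\}}\in\F^{\binom L2}$ to be zero when $j$ and $k$ are neighbours on the ring, and so that any $\binom L2$ of the remaining vectors are independent. For $1\le j<k\le K$, set
\[
\mathbf a_{j,k}=(\mathbf u_{\{j,k\}},0),\qquad\mathbf a_{k,j}=(\mathbf u_{\{j,k\}},\mathbf h_{\{j,k\}}).
\]
Let $A_k$ be the span of the $\mathbf a_{k,j}$ with $j\ne k$.

Take a set $I$ of $i\le L+1$ consecutive users. The projection of $\sum_{k\in I}A_k$ to the first summand has dimension $i(K-1)-\binom i2$. Its kernel is spanned by the vectors $(0,\mathbf h_{\{j,k\}})$ with $j,k\in I$. Since $i<K$, exactly $\binom{i-1}2\le\binom L2$ of these pairs are not neighbours. The total dimension is therefore $(K-1)+(i-1)(K-2)$, and Lemma \ref{real} gives $\delta=(K-1)/D$.

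The server sends the $K$ symbols
\[
X_j=\sum_{i\ne j}W_{d_i}[\{i,j\}],\qquad j\in[K],
\]
where the bracket selects a coordinate of the first summand. If all files lie in $A_k$, then for $j\ne k$ the symbol $X_j$ is the coefficient of $\mathbf a_{k,j}$ in $W_{d_k}$. So user $k$ decodes, and $R=K/D$. \hfill$\blacksquare$

\subsection{Part (b) and Corollary \ref{two}}
We have $\sum_{i=1}^Kp_i=K^2-\binom{K-L+1}2$, so \eqref{Rs} applies with $s=K$. The value $R_K(0)=K$ is trivially achievable, and $R_K(N/K)=\binom{K-L+1}2/K$ is achievable by Lemma \ref{wan}. Convexity proves (b).

Now let $L=K-2$, so that $D=L^2+L+1$. Part (a) gives the last two segments in the corollary. The first two listed points are achievable by Lemma \ref{wan} and part (a). Both lie on the line $R_2(M)=2-(2L+1)M/N$, which is a lower bound for $N\ge3$. Finally, $N\ge K+3$ implies $NL\ge K^2-3$, so (b) applies. \hfill$\blacksquare$

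\subsection{Part (c)}
Put $r=K-L\ge2$. We may assume $\varepsilon\le1/2$, that is, $K\ge16s^2r$. Then $\binom s2\le L$, so $p_1+\dots+p_s\le(s+1)L\le NL$ and \eqref{Rs} applies. By convexity, it suffices to achieve $R_s(M)$ at one point with $g\le s-1+\varepsilon$ and at one with $g\ge s-\varepsilon$.

\emph{Parameters.} Let $\alpha=\lceil\sqrt{2Kr/(s(s-1))}\,\rceil$. Using $(s+1)^2\le\frac92s(s-1)$ and $s+1\le\frac32s$,
\begin{equation}\label{small}
\frac{(\alpha+4)s(s+1)}{2K}\le\sqrt{\frac{rs(s+1)^2}{2K(s-1)}}+\frac{5s(s+1)}{2K}\le\frac34\varepsilon+\frac{15}{32}\varepsilon^2\le\varepsilon .
\end{equation}
In particular, $K-\alpha s^2\ge s(s+1)$. So we can write
\[
K=\alpha s^2+\beta_0s+\beta_1(s+1),\qquad\beta_0,\beta_1\in\Z_{\ge0},
\]
once with $\beta_1<s$ and once with $\beta_0\le s$. For either choice, set
\begin{gather*}
m_0=s(s-1)\alpha+2s\beta_0,\qquad m_1=s(s-1)\alpha+2(s-1)\beta_1,\\
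b=m_0+m_1,\qquad e=(s-1)m_0+sm_1,\qquad f=Lb+e .
\end{gather*}
Then $2K\frac{s-1}{s+1}\le b\le2K$ and $\alpha m_0\ge2Kr\ge rb$. The number $s(s-1)(\alpha+4)$ bounds $m_1$ for the first choice and $m_0$ for the second. By \eqref{small}, the two choices give $m_1/b\le\varepsilon$ and $m_1/b\ge1-\varepsilon$, respectively.

\emph{Placement.} Call an arc of $s-1$ consecutive users short, and an arc of $s$ consecutive users long. Take $Kb$ vectors in $\F^f$, any $f$ of which are independent. Attach $m_0$ of them to each short arc and $m_1$ to each long arc. Let $A_k$ be spanned by the vectors whose arcs contain $k$. The arcs meeting $i\le L+1$ consecutive users carry $e+(i-1)b\le f$ vectors. So Lemma \ref{real} applies, and it gives $M/N=b/f$ and $g=s-1+m_1/b$.

\emph{Delivery.} Each transmitted symbol serves a set of users, which we describe by the gaps between its successive members. Alternating gaps are used with uncoded placement in \cite{WCWL}. Here the gaps also drift, so that every set avoids many arcs. The cyclic sequence
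\[
(1,\,s-1,\ 2,\,s-2,\ \dots,\ s-1,\,1,\ s)
\]
has sum $s^2$. Every ordered pair of positive integers with sum $s$ or $s+1$ occurs in it exactly once as two successive entries.

Concatenate $\alpha$ copies of this sequence, and fix $a\in[s-1]$ and $a'\in[s]$. Insert $\beta_0$ copies of $(s-a,a)$ after one entry equal to $a$. Then insert $\beta_1$ copies of $(s+1-a',a')$ after one entry equal to $a'$. The result has sum $K$, so it defines a set of users once a starting user is chosen. Varying $a$, $a'$ and the starting user gives a list of $Ks(s-1)$ sets.

For a member $j$ of such a set $T$, the users strictly between its two neighbours in $T$ form a short or long arc that meets $T$ only in $j$. Over the whole list, each pair consisting of a user and a short arc containing it arises $m_0$ times. For a long arc the count is $m_1$. We can thus assign to each $(T,j)$ a vector of its arc, so that user $j$ is assigned each basis vector of $A_j$ exactly once.

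Each $T$ has at least $\alpha$ gaps equal to $s$, so it avoids at least $\alpha$ short arcs. The arcs meeting $T$ therefore carry at most $Kb-\alpha m_0\le Lb\le f$ vectors, and these are independent. Let $\ell_{T,j}$ be a functional that is $1$ on the vector assigned to $(T,j)$ and $0$ on the rest of these vectors. For each $T$, the server sends $\sum_{j\in T}\ell_{T,j}(W_{d_j})$.

If $k\in T$ and all files lie in $A_k$, this symbol is the coefficient in $W_{d_k}$ of the vector assigned to $(T,k)$. Hence every user decodes. The rate is
\[
\frac{Ks(s-1)}f=\frac{\binom s2m_0+\binom{s+1}2m_1}f=\frac{se-\binom s2b}f=R_s(M).
\]
This proves (c). \hfill$\blacksquare$

\section{Proof of Theorem \ref{gap}}\label{appC}
Write $n=N/M=L+g$. The case $g=0$ follows from Lemma \ref{real} with $A_k=0$, so let $g>0$. The upper bound rests on the following scheme.
\begin{lem}\label{scheme}
Let $L\ge2$ and $L<n\le K$. If $0\le w\le L-1$ and $\varphi(w)\le(L-1)(g-w)$, then $R^*(M)\le g-w$.
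\end{lem}
Decreasing $w$ or increasing $n$ within $(L,K]$ preserves the hypotheses. Since $R^*$ is monotone, we may take $w$ and $n$ rational. Choose a positive integer $b$ such that $b$, $wb$ and $gb$ are multiples of $L-1$, and put
\[
f=nb,\qquad e=gb,\qquad q=(g-w)b .
\]
The scheme has two layers. The broadcast enables each cache to compute $q$ new symbols per block. A convolutional code then enables each user to recover its $e$ missing symbols from the new symbols of its $L$ caches. We construct the code first.

\subsection{The convolutional code}
For $u\in[e]$, let $S_u=\{k\in\Z:1\le u-kb\le e\}$, an interval containing $0$. For matrices $\Gamma_0,\dots,\Gamma_{L-1}\in\F^{e\times q}$ and a sequence $\mathbf y=(\mathbf y_x)_{x\in\Z}$ in $\F^q$, write $(\Gamma\mathbf y)_k=\sum_{i=0}^{L-1}\Gamma_i\mathbf y_{k+i}$.

\begin{lem}\label{code}
There are such matrices, sequences $\mathbf y^1,\dots,\mathbf y^e$, and a basis $\mathbf v^1,\dots,\mathbf v^e$ of $\F^e$ with $(\Gamma\mathbf y^u)_0=\mathbf v^u$ and $(\Gamma\mathbf y^u)_k=0$ for $k\in S_u\setminus\{0\}$.
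\end{lem}
\begin{proof}
For $i\in[L-1]$, let $\mu_i=b\min\{1,(w-i+1)^+\}$. Then $\sum_i\mu_i=e-q$ and $\sum_ii\mu_i=b\varphi(w)\le(L-1)q$. Let $P_i,Q_i$ be $\mu_i\times e$ matrices of indeterminates, and work over the field $\F_2(P,Q)$. On sequences $(\mathbf v_k)$ of $e$-vectors, consider the \emph{checks}
\[
P_i\mathbf v_k=Q_i\mathbf v_{k+i},\qquad k\in\Z,\ i\in[L-1].
\]
We use the following consequence of Cramer's rule twice. If a homogeneous linear system with polynomial coefficients has full row rank at some value of $(P,Q)$, then any solution at that value extends to a rational solution that is defined there.

\emph{Step 1: there is a $\Gamma$ such that, on any finite interval $S$, every sequence satisfying the checks inside $S$ is the restriction of some $\Gamma\mathbf y$.}

The $\mu_i$ are non-increasing multiples of $L-1$. So the list with $\mu_i$ copies of each $i$ is a union of lists to which Lemma \ref{pack} applies, and it splits into at most $q$ groups of sum $L-1$. Add empty groups to obtain exactly $q$. Turn each group into a directed path whose edge lengths are the members of the group. These paths have $q+\sum_i\mu_i=e$ nodes, which we label by $[e]$.

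Specialize $(P,Q)$ as follows. For each edge of length $i$ from $\nu$ to $\nu'$, one row of $P_i$ selects coordinate $\nu$, and the same row of $Q_i$ selects $\nu'$. The set $\Z\times[e]$ is now partitioned into translates of the $q$ paths, and the checks say that a sequence is constant on each translate.

Consider sequences supported on $[1-L:0]$, subject to the checks that involve this window. Every path has length at most $L-1$, so no translate leaves the window on both sides. The checks on a translate are thus the edges of its part inside the window and at most one further edge, and these are independent. So the system has full row rank. Its solutions include the indicators of the $q$ translates that start at $1-L$. Extend them to rational solutions, and let the columns of $\Gamma_i$ be their values at position $-i$. By linearity and shift invariance, every $\Gamma\mathbf y$ satisfies all checks.

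At the specialization, the restrictions of the sequences $\Gamma\mathbf y$ to $S$ are exactly the solutions of the checks inside $S$, because each translate meets $S$ in a subpath. On passing to $\F_2(P,Q)$, the dimension of the former space cannot decrease, and that of the latter cannot increase. The former is contained in the latter, so they are still equal.

\emph{Step 2: there is a basis $(\mathbf v^u)$ with $P_i\mathbf v^u=0$ whenever $i\in S_u$, and $Q_i\mathbf v^u=0$ whenever $-i\in S_u$.}

Use a second specialization. Let $P_i$ select the coordinates $(i-1)b+j$, and let $Q_i$ select the coordinates $e+1-(i-1)b-j$, for $j\in[\mu_i]$. If $i\in S_u$, then $ib<u$, so $P_i$ selects only coordinates below $u$. If $-i\in S_u$, then $u\le e-ib$, so $Q_i$ selects only coordinates above $u$. The system for $\mathbf v^u$ thus consists of distinct unit rows, and the $u$th unit vector solves it. The rational extensions of these $e$ solutions have determinant $1$ at the specialization, so they form a basis.

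By Step 2, the sequence on $S_u$ that equals $\mathbf v^u$ at $0$ and vanishes elsewhere satisfies the checks inside $S_u$. Step 1 supplies $\mathbf y^u$, which may be taken to have finite support. Finally, substitute values from $\F$ at which the denominators and the determinant of the basis are non-zero.
\end{proof}

\subsection{Proof of Lemma \ref{scheme}}
\emph{Placement.} Symbols are elements of the finite ring
\[
\Ocal=\F\big[\xi_{\alpha,i}:\alpha\in[Kb],\,i\in[f]\big]\big/\big(\xi_{\alpha,i}^2:\alpha\in[Kb],\,i\in[f]\big).
\]
A square matrix over $\Ocal$ is invertible if it is invertible at $\xi=0$. In characteristic two, the derivatives $\partial/\partial\xi_{\alpha,i}$ are well defined on $\Ocal$ and obey the product rule.

Take distinct $z_1,\dots,z_{Kb}\in\F$, and define row vectors $\mathbf a_\alpha=(z_\alpha^{i-1}+\xi_{\alpha,i})_{i\in[f]}$, extended to $\alpha\in\Z$ with period $Kb$. Since $f\le Kb$, any $f$ consecutive rows form an invertible matrix. Each file consists of $b$ blocks in $\Ocal^f$. Cache $x$ stores $\mathbf a_\alpha B$ for every block $B$ and every $\alpha\in[(x-1)b+1:xb]$. Its size is $Nb/f=M$.

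\emph{The broadcast layer.} List all blocks of all files as $(B_\nu)$. Suppose that, for each $\alpha\in[Kb]$, the cache holding row $\alpha$ should compute $\sum_\nu\mathbf h_{\alpha,\nu}B_\nu$, where the rows $\mathbf h_{\alpha,\nu}\in\Ocal^f$ are arbitrary. This is a form of linear function retrieval, studied for uncoded placement in \cite{WSJTC}. Put
\[
\partial_\nu=\sum_{\alpha,i}(\mathbf h_{\alpha,\nu})_i\,\frac{\partial}{\partial\xi_{\alpha,i}},
\]
so that $\partial_\nu\mathbf a_\alpha=\mathbf h_{\alpha,\nu}$. The server sends the single block $X=\sum_\nu\partial_\nu B_\nu$. By the product rule,
\[
\sum_\nu\partial_\nu(\mathbf a_\alpha B_\nu)-\mathbf a_\alpha X=\sum_\nu\mathbf h_{\alpha,\nu}B_\nu ,
\]
and the left side depends only on $X$ and the stored symbols. With $q$ such transmissions, every cache can therefore compute $qb$ prescribed $\Ocal$-linear functions of the library. The rate is $q/b=g-w$. We use $q$ of these functions for each of the $b$ block positions. From here on, fix a position, and let $W_j$ denote that block of file $j$.

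\emph{Choice of the functions.} Define $\mathbf c_\alpha\in\Ocal^f$ by $\mathbf a_\alpha\mathbf c_\alpha=1$ and $\mathbf a_\beta\mathbf c_\alpha=0$ for $\alpha<\beta<\alpha+f$. On any $f$ consecutive indices, the matrix $(\mathbf a_\beta\mathbf c_\alpha)$ is triangular with unit diagonal, so the corresponding $\mathbf c_\alpha$ form a basis.

Let $\omega_{x,\alpha}(B)$ be the coefficient of $\mathbf c_\alpha$ when $B$ is expanded in the basis indexed by $[xb-f+1:xb]$. Set it to zero for $\alpha$ outside this range. Cache $x$ is to compute
\[
\mathbf Y_x=\sum_{j\in\Z}\sum_{u=1}^e\omega_{x,\alpha(j,u)}(W_{d_j})\,\mathbf y^u_{x-j}\in\Ocal^q,\qquad\alpha(j,u)=(j-1)b-e+u .
\]
The sum is finite and has period $K$ in $x$, so it is well defined on the ring of caches.

\emph{Decoding.} Suppose that the symbols stored in the caches of user $k$ are zero. Its $Lb$ rows immediately follow the $e$ indices $\mathcal A_k=\{\alpha(k,u):u\in[e]\}$, and $e+Lb=f$. By triangularity, every block has the form $B=\sum_{\alpha\in\mathcal A_k}\omega_\alpha(B)\mathbf c_\alpha$.

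For $x\in[k:k+L-1]$ we have $\mathcal A_k\subseteq[xb-f+1:xb]$. So $\omega_{x,\alpha}(B)$ equals $\omega_\alpha(B)$ for $\alpha\in\mathcal A_k$, and is zero otherwise. Also, $\alpha(j,u)\in\mathcal A_k$ if and only if $k-j\in S_u$. Lemma \ref{code} now gives
\[
(\Gamma\mathbf Y)_k=\sum_{u=1}^e\ \sum_{j:\,k-j\in S_u}\omega_{\alpha(j,u)}(W_{d_j})\,(\Gamma\mathbf y^u)_{k-j}=\sum_{u=1}^e\omega_{\alpha(k,u)}(W_{d_k})\,\mathbf v^u .
\]
If the broadcast is also zero, the left side vanishes. The $\mathbf v^u$ form a basis, so $W_{d_k}=0$. \hfill$\blacksquare$

\subsection{Comparison of the bounds}
Under the hypotheses of Theorem \ref{gap}, $s=\lceil g\rceil\le\min(L,K-L)$. Hence $\sum_{i\le s}p_i\le L(3L-1)/2\le NL$, and \eqref{Rs} gives $R^*(M)\ge R_s(M)=\varphi(g)/n$.

Since $g\le L$ and $\varphi(L-1)=L(L-1)/2$, there is a $w\in[0,L-1]$ with $\varphi(w)=(L-1)(g-w)$. Put $R=g-w$. By Lemma \ref{scheme}, $R^*(M)\le R$, so it remains to show that $\varphi(g)\ge\rho nR$.

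For $x\ge0$, the right derivative of $\varphi$ is $\lfloor x\rfloor+1$, which lies between $\max(1,x)$ and $x+1$. Therefore
\begin{align}
\varphi(g)&\ge\varphi(w)+R=LR=(1-\delta)nR,\label{c1}\\
\varphi(g)&\ge\varphi(w)+wR+R^2/2=R\,(n-1-R/2).\label{c2}
\end{align}
Inequality \eqref{c1} gives the second term of $\rho$.

For the third term, let $h=\sqrt{n^2-g^2}=n\sqrt{1-\delta^2}\ge L$. The bound $(L-1)R=\varphi(w)\le w+w^2/2$ rearranges to $(n-R)^2\ge h^2-2g$. Thus $n-R\ge h-2g/h\ge h-2g/L$, and \eqref{c2} gives
\[
\frac{\varphi(g)}{nR}\ge\frac1n\Big(\frac{n+h}2-1-\frac gL\Big)=\frac{1+\sqrt{1-\delta^2}}2-\frac1L .
\]

For the first term, convexity gives $\varphi(w)\le Lw/2$, so $R\le w$ and $R\le g/2$. If $L\ge3$, then $1+R/2\le n/3$, and \eqref{c2} gives $\varphi(g)\ge\frac23nR$. If $L=2$, then $R=g/2$, and $\varphi(g)=\max(g,2g-1)\ge g(g+2)/3=\frac23nR$ for $0<g\le2$. \hfill$\blacksquare$

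\end{document}
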